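# On the Role of Distinct Zeros and Multiplicity in Markov's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov's inequality bounds the derivative of a polynomial of degree $n$ on $[0,1]$ by $2n^2$ times its supremum norm. For polynomials with at most $m$ *distinct* zeros, Benko and Erdélyi (2003) replaced $2n^2$ by $32\cdot 8^m n$ and conjectured that $cmn$ suffices. We show that the conjecture is false, and we determine the best factor up to absolute constants for all $n$ and $m$. It is $R(n^{1/m})^m$, where $R$ is defined by one explicit equation. In particular, (a) the factor has order $(4.591\ldots)^m n$ for $m\le \log n/\log\log n$, and (b) it reaches the unconstrained order $n^2$ exactly when $m=\Omega(\log^2 n)$. Our starting point is the scaling argument behind depth lower bounds for in-context regression, in which a layer is a zero and a looped layer is a multiple zero. As an application, $\Theta(\log^2\kappa)$ distinct step sizes are necessary and sufficient for Chebyshev acceleration on quadratics of condition number $\kappa$.

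## 1 Introduction

The extremal polynomial in Markov's inequality is the Chebyshev polynomial, whose $n$ zeros are all distinct. If instead all zeros coincide, the factor $2n^2$ falls to $2n$. Benko and Erdélyi [4] studied the transition between these cases. They proved the factor $32\cdot 8^m n$ for $m$ distinct zeros, and conjectured the natural interpolation $cmn$.

The same two extremes appear in the work of Gatmiry, Saunshi, Reddi, Jegelka and Kumar [10] on in-context linear regression. Their key idea is to rescale a task and view the Transformer's error as a polynomial in the scale. Comparison with an equioscillating polynomial shows that restricted attention needs depth $\Omega(\sqrt\kappa)$ to cover scales in $[1,\kappa]$. Assigning one Chebyshev zero to each layer attains this depth, while their looped model in the same setting uses depth $O(\kappa)$. Thus a distinct layer is a distinct zero, and looping supplies multiplicity. From this viewpoint, the Benko–Erdélyi problem asks:

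*How wide a range of scales can $m$ distinct zeros control, if their multiplicities add up to $n$?*

The scaling viewpoint also suggests the answer. Each zero acts mainly near its own scale, so scarce zeros should be spread evenly over the scales. We therefore replace the Chebyshev polynomial by an equioscillating function that reproduces itself under rescaling:

$$U_{Q,R}(x)=\sum_{j\in\mathbb Z}Q^j\log|1-x/R^j|. \tag{1}$$

Both its zeros and its multiplicities form geometric progressions. For each $Q>1$, exactly one ratio $R=R(Q)$ makes all its local maxima on $(0,\infty)$ equal to zero. This gives a construction and leaves a harder question: *can an irregular choice of multiplicities do better?* We prove that it gains at most a constant factor. Our contributions are as follows.

- We disprove the Benko–Erdélyi conjecture by a short induction (Lemma 2).
- We construct polynomials with Markov factor $\Omega(R(n^{1/m})^m)$ (Theorem 1).
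- We show that geometric multiplicities are optimal among all scale-periodic choices (Theorem 2). This gives a matching upper bound for every $n$ and $m$, even for complex coefficients (Theorem 3).
- We compute the asymptotics of the factor at both ends of the range of $m$, with the exact constants in the exponents (Theorem 4).
- We deduce the tradeoff between the number of gradient steps and the number of distinct step sizes (Theorem 5).

### 1.1 Related work

**Markov inequalities with constrained zeros.** Erdős [8] obtained a factor $O(n)$ when all zeros are real and outside the open interval. Borwein [6] obtained $O(n(k+1))$ when $k$ zeros, counted with multiplicity, are exempt. For $m$ distinct zeros, the best upper bound we know of is $\min\{2n^2,\,32\cdot8^m n\}$ [4]. Bojanov [5] studied Chebyshev polynomials with prescribed multiplicities. Here the multiplicities must be optimized as well.

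**Step-size schedules.** Chebyshev step sizes go back to Young [12]. Arjevani and Shamir [2] proved lower bounds by treating iterates as polynomials in the curvature. Oymak [11] used two step sizes for spectra with two clusters. The closest construction to ours is the silver schedule of Altschuler and Parrilo [1], which uses geometrically larger steps geometrically less often. Applied to quadratics, their guarantee gives a Markov factor $\Omega(n^{1.27})$ with $m=\log_2(n+1)$. This already contradicts the conjecture, although we have not seen that consequence recorded. For $n=2^m$, our results give the exact exponent $\log_2R(2)$, numerically about $1.82$.

**Comb domains and symmetrization.** Representing equioscillating functions by conformal maps onto combs is classical; see Eremenko and Yuditskii [9]. Theorem 2 is analogous to Dubinin's theorems on equally spaced radial slits [7]. His dissymmetrization uses reflections that exchange neighbouring slits, and our combs have no such symmetry. We instead count critical points by topological degree, a device familiar from uniqueness proofs for quadrature formulae [3].

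## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Polynomials with Few Distinct Zeros

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Let $\mathcal P_n^m$ be the set of nonzero real polynomials of degree at most $n$ with at most $m$ distinct complex zeros. The *Markov factor* is

$$M(n,m)=\sup_{P\in\mathcal P_n^m}\frac{\|P'\|}{\|P\|}.$$

**Definition 1.** For $Q>1$, let $R(Q)$ be the unique $R>Q$ such that $\max_{1<x<R}U_{Q,R}(x)=0$. For real $n>1$ and integer $m\ge1$, set

$$\Phi(n,m)=R(n^{1/m})^m.$$

Existence and uniqueness of $R(Q)$ follow from Lemma 1 below, with $m=1$ and $N_j=Q^j$.

### 2.2 Combs

Let $\mathbb S=\mathbb C\setminus(-\infty,0]$. For $A\subset(0,\infty)$ without accumulation points in $(0,\infty)$, define the *comb* and the *truncated comb*

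$$D(A)=\mathbb C\setminus\{w:\operatorname{Re}w\le0,\ |\operatorname{Im}w|\in\pi(A\cup\{0\})\},\qquad D_\nu(A)=D(A)\cap\{|\operatorname{Im}w|<\pi\nu\}.$$

We write $\operatorname{dist}_D$ for the hyperbolic distance of curvature $-1$. Two positive numbers $y<y'$ are at distance $\frac12\log(y'/y)$ in $\mathbb S$, and at distance $\log(y'/y)$ in the right half-plane. By the Schwarz–Pick lemma, holomorphic maps do not increase this distance.

**Definition 2.** A set $A=\{N_j\}_{j\in\mathbb Z}\subset(0,\infty)$, listed increasingly, is *$n$-periodic with $m$ points per period* if $N_{j+m}=nN_j$. Its *weights* are $r_j=N_j-N_{j-1}$.

**Lemma 1 (Periodic equioscillation).** *For such a set there are $\rho=\rho(A)>n$ and increasing $z_j>0$, with $z_{j+m}=\rho z_j$, such that*

$$U(x)=\sum_{j\in\mathbb Z}r_j\log|1-x/z_j|$$

*has maximum $0$ on every interval $(z_j,z_{j+1})$. The number $\rho$ is unique, and the $z_j$ are unique up to a common factor. Moreover,*

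$$\log\rho(A)=2\operatorname{dist}_{D(A)}(1,n)<2\log n. \tag{2}$$

Thus $\rho(A)$ is the range of scales covered while the cumulative multiplicity grows by a factor $n$. It is unchanged by dilating $A$. By (2), it cannot decrease when $A$ is enlarged to another $n$-periodic set.

### 2.3 Layers and Step Sizes

In the restricted linear attention model of [10], take $u^{(t)}=0$ and absorb the normalization into the weights. The prediction error on an instance with covariance $\Sigma$ is then

$$w^{*\top}\prod_{t=0}^{L-1}(I-\Sigma A^{(t)})\,x_q .$$

The choice $A^{(t)}=\eta_tI$ is gradient descent. We call a schedule $(\eta_t)$ *$(\kappa,\epsilon)$-accurate* if $p(\gamma)=\prod_t(1-\eta_t\gamma)$ satisfies $|p|\le\epsilon$ on $[1,\kappa]$. Distinct nonzero step sizes correspond to distinct zeros of $p$.

## 3 On the Role of Distinct Zeros in Markov's Inequality

We first give lower bounds on $M(n,m)$, then a matching upper bound, and finally the size of the resulting expression. All proofs are in the appendices.

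### 3.1 Lower bound on the Markov Factor

**Lemma 2 (Effect of one more zero).** *For every $m$ there is an $n$ with $M(n,m)\ge3^{m-1}n$. Hence no inequality $M(n,m)\le Cmn$ holds.*

The proof loops the current polynomial many times and then adds one zero at the smallest relevant scale. This is wasteful in the degree. Truncating (1) and rounding its multiplicities gives the efficient version.

**Theorem 1 (Lower bound).** *For real $n\ge2$ and every $m\ge1$, there is a polynomial $P$ of degree at most $n$ with at most $m$ distinct zeros, all positive, such that*

$$P(0)=1,\qquad |P(x)|\le\frac{C}{1+\Phi(n,m)\,x}\quad(0\le x\le1). \tag{3}$$

*Consequently, $M(n,m)\ge c\,\Phi(n,m)$.*

### 3.2 Matching Upper bound

The central step is an exact extremal theorem.

**Theorem 2 (Geometric multiplicities are optimal).** *If $A$ is $n$-periodic with at most $m$ points per period, then $\rho(A)\le\Phi(n,m)$. Equality holds for $A=\{n^{j/m}\}_{j\in\mathbb Z}$.*

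We prove that every critical point of $\log\rho$, as a function of the weights, is a nondegenerate local maximum. We also show that the gradient points away from configurations with a vanishing weight. Together these facts leave room for only one critical point. Comparing a polynomial with a periodic comb then gives the following bound.

**Theorem 3 (Upper bound).** *Let $\nu\ge2$ and $U(x)=a+\sum_{j=1}^kr_j\log|x-z_j|$, where $a\in\mathbb R$, $k\le m$, $z_j\in\mathbb C$, $r_j>0$ and $\sum r_j\le\nu$. If $U\le0$ on $[0,1]$ and $U(\xi)\ge1$ for some $\xi\in\mathbb C$, then*

$$|\xi|\ge c/\Phi(\nu,m).$$

*Consequently, $\|P'\|\le C\,\Phi(n,m)\|P\|$ for every complex polynomial of degree at most $n$, where $n\ge2$, with at most $m$ distinct zeros.*

Theorems 1 and 3 settle the Benko–Erdélyi problem:

$$\boxed{\,M(n,m)\asymp R(n^{1/m})^m\qquad\text{for all }n\ge2,\ m\ge1.\,}$$

### 3.3 Size of the Markov Factor

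Let $\Lambda=4.591\ldots$ be the solution of $(\Lambda-1)\log(\Lambda-1)=\Lambda$.

**Theorem 4 (Two regimes).** *The function $\Phi(n,m)$ is nondecreasing in $m$ and lies strictly between $n$ and $n^2$. Furthermore:*

1. *If $n\ge16$ and $m\le\log n/\log\log n$, then $\Phi(n,m)\asymp\Lambda^m n$.*
2. *If $m\ge\log n$, then*
$$\Phi(n,m)=n^2\exp\left(-\frac{4\log2}{\pi^2}\cdot\frac{\log^2n}{m}+O\Big(\frac{\log^3n}{m^2}\Big)\right).$$

The exponential dependence on $m$ in [4] is therefore necessary, and its correct base is $\Lambda$. Part 2 and monotonicity show that $M(n,m)=\Omega(n^2)$ if and only if $m=\Omega(\log^2n)$.

## 4 On the Power of Partial Weight Sharing

We now return to the setting of Section 2.3.

**Theorem 5 (Depth versus distinct step sizes).** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$.*

1. *If a $(\kappa,\epsilon)$-accurate schedule has $L$ steps and at most $m$ distinct step sizes, then $\Phi(\nu,m)\ge c\kappa$ for $\nu=\max\{2,L/\log(1/\epsilon)\}$.*
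2. *If $\nu\ge2$ and $\Phi(\nu,m)\ge C\kappa$, then such a schedule exists with positive steps and $L\le\nu\lceil\log(1/\epsilon)\rceil$.*

*In particular, $L=O(\sqrt\kappa\log(1/\epsilon))$ is attainable if and only if $m=\Omega(\log^2\kappa)$. For large $\kappa$ and $m\le\log\kappa/(3\log\log\kappa)$, the least possible $L$ satisfies $L\asymp\Lambda^{-m}\kappa\log(1/\epsilon)$.*

Starting from a fully looped model, the required depth thus falls geometrically with the number of distinct layers. Optimal order is reached with $O(\log^2\kappa)$ distinct layers, whereas one Chebyshev cycle uses order $\sqrt\kappa$.

**Remark 4.1.** Part 1 extends to arbitrary $d\times d$ weights $A^{(t)}$ taking $m$ distinct values, with $dm$ in place of $m$. Take $\Sigma=\gamma I$. If the error matrix has norm at most $\epsilon$, its determinant is at most $\epsilon^d$ in modulus. This determinant has degree at most $dL$ in $\gamma$ and at most $dm$ distinct zeros, so the same proof applies.

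## 5 Conclusion

We determined the Markov factor for polynomials with $m$ distinct zeros up to absolute constants, and in particular disproved the Benko–Erdélyi conjecture. The extremal order is attained by geometric zeros with geometric multiplicities, as the scaling view of looped layers suggests. We have not optimized the absolute constants. It also remains to decide whether noncommuting weights can exploit the gap between $m$ and $dm$ in Remark 4.1.

## A Comb Maps

### A.1 Finite combs

We use two classical facts. See [9, Section 2] for integer weights; the arguments for real weights are the same.

**(F1)** Let $0\le z_1<\dots<z_k$, $r_j>0$, $\sum r_j=\nu$ and $a\in\mathbb R$. Put $F(y)=a+\sum r_j\log(y+z_j)$ and $U(x)=\operatorname{Re}F(-x)$. Then $F$ maps $\mathbb S$ conformally onto the strip $|\operatorname{Im}w|<\pi\nu$ with the following leftward horizontal rays removed:

- for $1\le j<k$, the rays at heights $\pm\pi(r_1+\dots+r_j)$, ending at abscissa $\max_{(z_j,z_{j+1})}U$;
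- if $z_1>0$, the ray at height $0$ ending at $U(0)$.

Indeed, $\operatorname{Im}F'<0$ in the upper half-plane gives univalence there. The boundary values identify the image, and we reflect across $(0,\infty)$.

**(F2)** If $A'\subset(0,\nu)$ has $k$ points, some map $F(y)=\sum_{j=0}^kr_j\log(1+y/z_j)$, with $0<z_0<\dots<z_k$, takes $\mathbb S$ conformally onto $D_\nu(A')$. Here $r_0,\dots,r_k$ are the lengths, in order, of the intervals into which $A'$ cuts $(0,\nu)$. This is the Schwarz–Christoffel formula.

### A.2 Proof of Lemma 1

Write $D=D(A)$. By symmetry, there is a conformal map $F:\mathbb S\to D$ that is real and increasing on $(0,\infty)$. It is unique up to dilation of its argument. Since $nD=D$, we have

$$nF(y)=F(\rho y) \tag{4}$$

for some $\rho>1$. This gives the equality in (2). The inequality holds because $D$ strictly contains the right half-plane.

Restrict $F$ to the upper half-plane. By boundary correspondence, the two sides of the slit at height $\pi N_j$ come from an interval $(-z_{j+1},-z_j)$. The points $-z_j$ correspond to the ends of the channels between slits. Equation (4) gives $z_{j+m}=\rho z_j$, so these intervals and their endpoints exhaust the negative axis.

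Apply the Herglotz representation to the positive harmonic function $\operatorname{Im}F$. Its boundary values are $\pi N_j$ on these intervals and $0$ on $(0,\infty)$. It is bounded near each $-z_j$, so there are no atoms there. Convergence of the Poisson integral forces $\rho>n$, and

$$F(y)=a+by-b'/y+\sum_jr_j\log(1+y/z_j).$$

Equation (4) forces $a=b=b'=0$. Since the slits end on the imaginary axis, $U(x)=\operatorname{Re}F(-x)$ has the required maxima.

Conversely, suppose $\rho>n$ and $(z_j)$ satisfy the conditions of the lemma, and define $F$ by the series. As in (F1), $F$ is univalent and preserves the upper half-plane. Its boundary values trace the positive axis and exactly the upper slits of $D$. By (4), $\operatorname{Im}F\to0$ at $0$ and $F\to\infty$ at $\infty$. Hence $F(\mathbb S)=D$, and uniqueness follows from uniqueness of the conformal map. ∎

### A.3 Truncating a comb

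**Lemma 3 (Truncation costs a constant).** *Let $\nu>1$, and let $A'\subset(0,\nu)$ be finite with $A'\cap(1,\nu)=A\cap(1,\nu)$. Then*

$$\big|\operatorname{dist}_{D(A)}(1,\nu)-\operatorname{dist}_{D_\nu(A')}(1,\nu)\big|\le15.$$

*Proof.* Let $D$ be either domain, and put

$$E=\{\operatorname{Re}w\le0,\ |\operatorname{Im}w|\le\pi\}\cup\{|\operatorname{Im}w|\ge\pi\nu\}.$$

The domain $D_0=D\setminus E$ is the same in both cases. Write $\sigma$ for hyperbolic densities. Fix $w\in[1,\nu]$ and let $\delta=\operatorname{dist}_{\mathbb S}(w,E\cap\mathbb S)$.

Since $D\subset\mathbb S$, the open hyperbolic disc in $D$ with centre $w$ and radius $\delta$ lies in $D_0$. The Euclidean disc with centre $w$ and radius $w$ also lies in $D_0$. Therefore

$$\tanh(\delta/2)\,\sigma_{D_0}(w)\le\sigma_D(w)\le\sigma_{D_0}(w)\le2/w.$$

The square root maps $\mathbb S$ onto the right half-plane, where $\log\operatorname{Re}(\cdot)$ and $\log|\cdot|$ are $1$-Lipschitz for the hyperbolic distance. On the first part of $E$, the square root has real part at most $\sqrt{\pi/2}$. On the second, it has modulus at least $\sqrt{\pi\nu}$. Hence

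$$0\le\sigma_{D_0}(w)-\sigma_D(w)\le\frac{4e^{-\delta}}w\le\frac4w\left(\sqrt{\frac{\pi}{2w}}+\sqrt{\frac{w}{\pi\nu}}\right).$$

The integral of the right side over $[1,\nu]$ is less than $15$. By symmetry, $[1,\nu]$ is a geodesic of $D$. Both distances therefore lie in $[J-15,J]$, where $J=\int_1^\nu\sigma_{D_0}$. ∎

## B Lower bound

### B.1 Proof of Lemma 2

Call a nonconstant $P$ *good* if its zeros are positive, $P(0)=1$, and $|P|<1$ on $(0,1]$. The polynomial $1-x$ is good. Given a good $P$ of degree $n$, let $S=-P'(0)$, let $z$ be its smallest zero, and put

$$P_k(x)=(1-3kSx)P(x)^k.$$

On $(0,z]$ we have $0\le P(x)\le e^{-Sx}$. With $t=kSx$, this gives $|P_k(x)|\le|1-3t|e^{-t}<1$, since the maximum for $t\ge1/3$ is $3e^{-4/3}$. On $[z,1]$ we have $\max|P|<1$, so $P_k\to0$ uniformly there.

Thus $P_k$ is good for large $k$. It has at most one more distinct zero than $P$, and

$$\frac{|P_k'(0)|}{\deg P_k}=\frac{4kS}{kn+1}\ge\frac{3S}{n}\qquad(k\ge3).$$

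Induction on $m$ completes the proof. ∎

### B.2 Proof of Theorem 1

For $n=2$, the polynomial $P=1$ satisfies (3), since $\Phi<4$. Assume $n>2$ and write $\Phi=\Phi(n,m)$.

**Real multiplicities.** Put $\nu=n/2$, $A=\{n^{j/m}\}_{j\in\mathbb Z}$ and $A'=A\cap[1,\nu)$. Then $1\le k=|A'|\le m$. Take $F$ from (F2), so that $r_0=1$, and dilate its argument to make $z_k=2$. The function $U(\xi)=\sum r_j\log|1-\xi/z_j|$ is nonpositive on $[0,2]$.

By Lemma 1 and Definition 1, $2\operatorname{dist}_{D(A)}(1,n)=\log\Phi$. Also $\operatorname{dist}_{D(A)}(\nu,n)\le\log2$, because $D(A)$ contains the right half-plane. Lemma 3 now gives

$$\log\frac{F^{-1}(\nu)}{F^{-1}(1)}=2\operatorname{dist}_{D_\nu(A')}(1,\nu)\ge\log\Phi-2\log2-30.$$

Since $F(4)\ge\nu\log3>\nu$, it follows that $F^{-1}(1)\le C/\Phi$. Put $S=\sum r_j/z_j$. The inequality $F(y)\le Sy$ for $y>0$ gives $S\ge c\Phi$.

At the maximum point $x$ of $U$ in $(z_0,z_1)$,

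$$0=U(x)\le\log(x/z_0-1)-(S-1/z_0)x\le(2/z_0-S)x.$$

Therefore

$$Sz_0\le2,\qquad 1/z_0\ge c\Phi. \tag{5}$$

**Rounding.** Let $N(t)=\sum_{z_j\le t}r_j$. Let $k_j$ be the jump of $\lfloor2N(t)\rfloor$ at $z_j$, so that $k_0=2$. Omit the first zero and define

$$P(x)=\prod_{j=1}^k(1-x/z_j)^{k_j}.$$

This polynomial has degree at most $2\nu=n$ and at most $m$ distinct zeros. Clearly $|P|\le1$ on $[0,z_0]$.

For $z_0<x\le1$, put $\xi=x+iz_0$. Since the zeros are real, $|P(x)|\le|P(\xi)|$. Let $\varphi=2N-\lfloor2N\rfloor\in[0,1)$. Integration by parts gives

$$\log|P(\xi)|+2\log|1-\xi/z_0|=2U(\xi)+\int_0^\infty\varphi(t)\,\frac{d}{dt}\log|1-\xi/t|\,dt. \tag{6}$$

The function $t\mapsto\log|1-\xi/t|$ decreases to $\log(z_0/|\xi|)$ and then increases to $0$. Hence the integral is at most $\log(|\xi|/z_0)$.

To bound $U(\xi)$, use the upper half-disc with diameter $[0,2x]$. We have $U\le0$ on the diameter and $U\le2Sx$ on the arc. The harmonic measure of the arc at $\xi$ is $\frac4\pi\arctan(z_0/x)$. Thus $U(\xi)\le8Sz_0/\pi\le16/\pi$.

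With $s=x/z_0$, equation (6) yields

$$|P(x)|\le e^{32/\pi}\frac{\sqrt{s^2+1}}{(s-1)^2+1}\le\frac{C}{1+s}.$$

Together with (5), this proves (3).

**The Markov factor.** Let $C_0$ be the constant in (3). If $\Phi\ge2C_0$, then $P(0)=1$, $|P(2C_0/\Phi)|\le1/2$ and $\|P\|\le C_0$. The mean value theorem gives $M(n,m)\ge\Phi/(4C_0^2)$. Otherwise use $M(n,m)\ge1$, witnessed by $P(x)=x$. ∎

## C Proof of Theorem 2

The equality statement follows from Lemma 1 and Definition 1. By enlarging $A$, we may assume that it has exactly $m$ points per period. The case $m=1$ follows by dilation, so let $m\ge2$. The period $n$ stays fixed throughout.

### C.1 A formula for the first variation

Put $\ell=\log\rho$, $\zeta_j=\log z_j$ and $I_j=(\zeta_j,\zeta_{j+1})$, with the normalization $\zeta_0=0$. In the strip $0<\operatorname{Im}u<\pi$, define

$$f(u)=\sum_jr_j\log(1-e^{u-\zeta_j}),\qquad g=1/f'.$$

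Then $f(u+\ell)=nf(u)$. The function $f$ is real on $\operatorname{Im}u=\pi$ and equals $U(e^u)-i\pi N_j$ on $I_j$.

The sum $\sum r_j/(x-z_j)$ is nonreal for nonreal $x$, negative for $x<0$, and has negative derivative between its poles. Hence $g$ is meromorphic, and its only poles in the closed strip are one simple pole $\tau_j$ in each $I_j$. These are the maximum points of $U(e^u)$, and the residues $b_j$ of $g$ there are negative. Moreover,

$$g(\zeta_j)=0,\qquad (u-\tau_j)g(u)<0\quad\text{on }I_j. \tag{7}$$

Define

$$\theta_j=\operatorname{PV}\!\int_{I_j}g(u)\,du,\qquad K(u)=\frac1{4\sinh^2(u/2)}.$$

Let a dot denote any variation of the periodic data $(N,\zeta,\ell)$ that preserves the equations $\max_{I_j}\operatorname{Re}f=0$ to first order. This condition says $\operatorname{Re}\dot f(\tau_j)=0$. Termwise differentiation is valid because $\rho>n>1$ makes the series converge geometrically.

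The function $\chi=\dot fg$ is holomorphic in the strip and has the following properties:

- $\chi(u+\ell)=\chi(u)-\dot\ell$, by differentiating the functional equation.
- It is real on the top line, and $\operatorname{Im}\chi=-\pi\dot N_jg$ on $I_j$.
- It is continuous at $\zeta_j$, with value $-\dot\zeta_j$.
- Its principal part at $\tau_j$ is $-i\pi\dot N_jb_j/(u-\tau_j)$.

Compare it with

$$\chi_0(u)=-\frac12\sum_{j\in\mathbb Z}\dot N_j\operatorname{PV}\!\int_{I_j}\Big(\coth\frac{v-u}2-\tanh\frac v2\Big)g(v)\,dv.$$

The density, equal to $\dot N_jg$ on $I_j$, is $\ell$-periodic and vanishes linearly at the endpoints $\zeta_j$. The kernel decays exponentially in $v$. By the Plemelj formula, $\chi_0$ has the same boundary imaginary parts and principal parts as $\chi$.

Thus $\operatorname{Im}(\chi-\chi_0)$ is harmonic, periodic, continuous on the closed strip and zero on its boundary. It vanishes identically, which gives

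$$\chi'(u)=-\sum_{j\in\mathbb Z}\dot N_j\operatorname{PV}\!\int_{I_j}K(u-v)g(v)\,dv. \tag{8}$$

If $\dot N=0$, then $\chi$ is constant. This forces $\dot\ell=0$ and $\dot\zeta_j=\dot\zeta_0=0$. So the $m$ equioscillation equations have an invertible Jacobian in $(\zeta_1,\dots,\zeta_{m-1},\ell)$. By the implicit function theorem and the uniqueness in Lemma 1, these quantities depend smoothly on $N$.

Now integrate (8) over one period of the top line. Since $\int_{\mathbb R}K(a+i\pi)\,da=-1$, we obtain

$$\dot\ell=-\sum_{j=0}^{m-1}\dot N_j\theta_j. \tag{9}$$

### C.2 Every critical point is a nondegenerate maximum

Use the coordinates $t_j=\log N_j$ for $0\le j<m$. By (9), $\partial\ell/\partial t_j=-N_j\theta_j$. Dilating $A$ does not change $\ell$, so these derivatives sum to zero, as does each row of the Hessian. In particular, at a critical point on the slice $N_0=1$, every $\theta_j$ vanishes.

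Fix $i\ne j$ and vary $t_j$ alone. Then $\dot N_i=0$, so $\chi$ is real analytic on $I_i$. Write $\theta_i=\operatorname{Re}\int g$ along a path in the strip from $\zeta_i$ to $\zeta_{i+1}$. Since $g$ vanishes at the endpoints and

$$\dot g=-\dot f'g^2=(\chi g)'-2\chi'g,$$

we get $\dot\theta_i=-2\operatorname{PV}\int_{I_i}\chi'g$. Substituting (8) gives

$$H_{ij}:=\frac{\partial^2\ell}{\partial t_i\partial t_j}=-2N_i\sum_{k\equiv j\ (\mathrm{mod}\ m)}N_k\operatorname{PV}\!\int_{I_i}\operatorname{PV}\!\int_{I_k}K(u-v)g(u)g(v)\,dv\,du. \tag{10}$$

Adjacent intervals cause no divergence, because $g$ vanishes linearly at their common endpoint.

At a critical point, $\theta_i=\theta_k=0$. We may therefore replace $K(u-v)$ in (10) by

$$K(u-v)-K(u-\tau_k)-K(\tau_i-v)+K(\tau_i-\tau_k)=-\int_{\tau_i}^u\!\int_{\tau_k}^vK''(a-b)\,db\,da.$$

The integrals then converge absolutely. For real $a\ne0$ we have $K(a)=\sum_{p\ge1}pe^{-p|a|}$, so $K''(a)>0$. The new kernel thus has the sign of $-(u-\tau_i)(v-\tau_k)$. By (7), $g(u)g(v)$ has the opposite sign. Hence $H_{ij}>0$.

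Because the rows sum to zero, the Hessian quadratic form is

$$-\sum_{i<j}H_{ij}(\dot t_i-\dot t_j)^2.$$

It is negative definite on the slice $\dot t_0=0$.

### C.3 Behaviour near the boundary

Parametrize the slice $N_0=1$ by the open simplex $r_1,\dots,r_m>0$, $\sum r_j=n-1$. Let $V$ be a principal-value primitive of $g$ on the real line, and put $V_j=V(\zeta_j)$. Then $\theta_j=V_{j+1}-V_j$, and summation by parts turns (9) into

$$\dot\ell=\sum_{j=1}^mV_j\,\dot r_j. \tag{11}$$

**Claim.** Suppose $r\to r^0$, where $r_j^0=0$ and $r_k^0>0$. Then $V_j-V_k\to+\infty$ along a subsequence.

By (2) and monotonicity, $n<R(n)\le\rho<n^2$. Pass to a subsequence along which $\ell$, the $\zeta_i$ and the $\tau_i$ converge. Mark limits with a superscript $0$, and form $U^0$ and $f^0$ from the limiting data. Away from the points $\zeta_i^0$, the series converge locally uniformly to their limits, so $U^0\le0$ on $(0,\infty)$.

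Terms whose weights tend to zero have nonpositive upper limit, even at moving points. From $U(e^{\tau_i})=0$ we therefore get $U^0(e^{\tau_i^0})=0$. So $\tau_i^0$ is a maximum point and differs from every $\zeta_p^0$ with $r_p^0>0$.

The function $U^0$ has negative second derivative between consecutive singularities. It has only one maximum there, and $(f^0)'$ has a simple zero at the corresponding point. If $r_i^0=0$, no singularity separates $\tau_{i-1}^0$ from $\tau_i^0$. Hence

$$\tau_{i-1}^0=\zeta_i^0=\tau_i^0\qquad\text{whenever }r_i^0=0. \tag{12}$$

Draw small fixed disjoint discs around the distinct points $\tau_i^0$, avoiding the singularities. On bounded parts of the real line outside the discs, and on their boundary circles, $g$ is uniformly bounded far enough along the subsequence. Near a surviving $\zeta_p^0$, this follows from the maximum principle. Integrating around the discs shows that $V-V_k=O(1)$ on these parts of the real line.

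Inside the disc centred at $\zeta_j^0$, Cauchy's formula gives

$$g(u)=\sum_i\frac{b_i}{u-\tau_i}+O(1),$$

where the sum runs over the poles in that disc. The $b_i$ are negative, and their sum tends to $1/(f^0)''(\zeta_j^0)<0$. Consequently,

$$V_j-V_k=\sum_ib_i\log|\zeta_j-\tau_i|+O(1).$$

By (12), every distance in this sum tends to zero. This proves the claim.

### C.4 Counting critical points

Let $\Delta_\delta$ be the part of the simplex where every $r_j\ge\delta$, and let $\Pi$ be the Euclidean projection onto it. Consider the continuous self-map

$$T(r)=\Pi(r+\nabla\ell(r)).$$

Its fixed points are exactly the points at which no feasible direction has positive derivative. They include every maximizer of $\ell$ on $\Delta_\delta$.

For all small $\delta$, no fixed point lies on the boundary. Indeed, at such a point some $r_j=\delta$, and (11) gives $V_j\le V_k$ whenever $r_k>\delta$. A sequence of these points with $\delta\to0$ would contradict the claim.

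Since $T$ maps a convex set into itself, the Brouwer degree of $\mathrm{id}-T$ is $1$. Every fixed point is an interior critical point. By Section C.2 it is isolated and has index $\operatorname{sign}\det(-\nabla^2\ell)=+1$. Hence there is exactly one, and it is the maximizer.

The geometric set $N_j=n^{j/m}$ is critical. For this set, $f(u+\ell/m)=n^{1/m}f(u)$, so the numbers $N_j\theta_j$ are all equal. Their sum over a period is zero, so each vanishes. The geometric set therefore maximizes $\ell$ on $\Delta_\delta$ for all small $\delta$, and hence on the whole open simplex. ∎

## D Proof of Theorem 3

**Reduction to real zeros.** Put $y_0=|\xi|>0$. For $x\ge0$,

$$\big|x-|z|\big|\le|x-z|,\qquad |\xi-z|\le y_0+|z|.$$

After replacing each $z_j$ by $|z_j|$, we thus have $U\le0$ on $[0,1]$ and $U(-y_0)\ge1$.

For $x\in[0,1]$, the ratio $(z-x)/(z+y_0)$ increases with $z\ge1$. We may therefore move every $z_j>1$ to $1$, adjusting $a$ to keep $U(-y_0)$ fixed. Finally, multiply $U$ by $\nu/\sum r_j\ge1$ and merge equal zeros. Both inequalities are preserved, and now $0\le z_1<\dots<z_k\le1$ and $\sum r_j=\nu$.

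**Comparison with a periodic comb.** Take $F$ as in (F1), and let $A'=\{r_1+\dots+r_j:1\le j<k\}$. All slits of $F(\mathbb S)$ end at nonpositive abscissae, so $F(\mathbb S)\supset D_\nu(A')$.

Let $A$ be the $\nu$-periodic set generated by $1$ and $A'\cap(1,\nu)$. It has at most $m$ points per period. The Schwarz–Pick lemma, Lemma 3 and Theorem 2 give

$$\log\frac{F^{-1}(\nu)}{F^{-1}(1)}\le2\operatorname{dist}_{D_\nu(A')}(1,\nu)\le\log\rho(A)+30\le\log\Phi(\nu,m)+30.$$

By the maximum principle, $U$ is at most $\nu$ times the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. For $y>0$, this says

$$F(y)=U(-y)\le2\nu\operatorname{arsinh}\sqrt y\le2\nu\sqrt y.$$

Hence $F^{-1}(\nu)\ge1/4$. Since $F$ is increasing and $F(y_0)\ge1$,

$$y_0\ge F^{-1}(1)\ge\frac{e^{-30}}{4\Phi(\nu,m)}.$$

**The Markov inequality.** Let $\|P\|=1$. By reflection, it suffices to bound $P'(x_0)$ for $x_0\in[0,1/2]$. Apply the first part to $U(x)=\log|P(x_0+x/2)|$ with $\nu=n$. It shows that $|P|\le e$ on a disc of radius $c/\Phi(n,m)$ about $x_0$. Cauchy's estimate gives $|P'(x_0)|\le C\Phi(n,m)$. ∎

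## E Remaining Proofs

### E.1 Proof of Theorem 4

Monotonicity follows from Theorem 2. The bounds $n<\Phi<n^2$ follow from $Q<R(Q)<Q^2$. Write $Q=n^{1/m}$, $R=R(Q)$ and $U=U_{Q,R}$.

**Part 1.** Put

$$b=\sum_{j\ge1}(Q/R)^j=\frac1{R/Q-1},\qquad b_*=\max_{x>1}\frac{\log(x-1)}x=\frac1{\Lambda-1}.$$

The maximum defining $b_*$ is attained at $x=\Lambda$.

Let $Q\ge10$ and $1<x<R$. The terms of (1) with $j<0$ are nonnegative and sum to $O(\log Q/Q)$, since $R<Q^2$. The terms with $j\ge1$ sum to at most $-bx$. If $x\le R/2$, they sum to at least $-bx(1+x/R)$.

Thus $U(\Lambda)\le0$ gives $b\ge b_*/(1+\Lambda/R)$. At the maximum point $x$ of $U$,

$$0=U(x)\le(b_*-b)x+O(\log Q/Q),$$

so $b\le b_*+O(\log Q/Q)$. It follows that

$$\log R=\log(\Lambda Q)+O(\log Q/Q).$$

After enlarging the constant, this holds for all $Q\ge2$. Multiply by $m$. The error becomes $O(\log n/Q)$, which is bounded because the hypothesis gives $Q\ge\log n$.

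**Part 2.** Put $q=\log Q\le1$, $h=\log R<2q$ and $\alpha=q/h\in(1/2,1)$. The function $W(u)=he^{-\alpha u}U(e^u)$ is $h$-periodic. Unfolding the sum shows that its $k$th Fourier coefficient is the classical Mellin integral

$$\int_0^\infty x^{-s-1}\log|1-x|\,dx=\frac\pi s\cot\pi s,\qquad s=\alpha+\frac{2\pi ik}h.$$

For $k\ne0$, this equals $-h/(2|k|)+O(h^2/k^2)$, uniformly in $\alpha$. Summing the Fourier series gives, uniformly for $0<u<h$,

$$W(u)=\frac\pi\alpha\cot\pi\alpha+h\log\Big|2\sin\frac{\pi u}h\Big|+O(h^2).$$

Since $\max W=0$, we have $\frac\pi\alpha\cot\pi\alpha=-h\log2+O(h^2)$. Therefore

$$\alpha=\frac12+\frac{\log2}{2\pi^2}h+O(h^2),\qquad h=2q-\frac{4\log2}{\pi^2}q^2+O(q^3).$$

Finally, $\log\Phi=mh$ and $q=(\log n)/m$. ∎

### E.2 Proof of Theorem 5

For part 1, apply Theorem 3 to

$$U(x)=1+\frac{\log|p(1+(\kappa-1)x)|}{\log(1/\epsilon)}.$$

Its total weight is at most $\nu$. It is nonpositive on $[0,1]$ and equals $1$ at $-1/(\kappa-1)$. Hence $\Phi(\nu,m)\ge c(\kappa-1)\ge c\kappa/2$.

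For part 2, take $P$ from Theorem 1 with $n=\nu$, and let $C_0$ be the constant in (3). If $\Phi(\nu,m)\ge eC_0\kappa$, then $|P|\le1/e$ on $[1/\kappa,1]$. Use as step sizes the reciprocals of the zeros of $P(\gamma/\kappa)^{\lceil\log(1/\epsilon)\rceil}$, with multiplicity.

For the consequences, part 1 and $\Phi(\nu,m)<\nu^2$ first force $\nu\ge c\sqrt\kappa$. If also $\nu=O(\sqrt\kappa)$, then $\Phi(\nu,m)=\Omega(\nu^2)$, and Theorem 4 requires $m=\Omega(\log^2\kappa)$. Conversely, for such $m$, part 2 applies with $\nu$ a sufficiently large multiple of $\sqrt\kappa$.

Finally, let $\kappa$ be large and $m\le\log\kappa/(3\log\log\kappa)$. Theorem 4 gives $\Phi(\nu,m)\asymp\Lambda^m\nu$ for every $\nu\ge c\sqrt\kappa$. Both parts then give the threshold $\nu\asymp\Lambda^{-m}\kappa$. ∎
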